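# Training Cannot Avoid the Marchenko–Pastur Edge: The Hessian of Finite-Width Networks at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian explanation of double descent rests on one claim: in a trained network, the bottom of the Hessian spectrum collapses when the number $p$ of parameters approaches the number $Kn$ of fitted outputs. Random matrix theory gives this for weights that are independent of the data. For trained networks of growing width it has been an assumption. We prove it, with the sharp constant, simultaneously for all weights in the classes below, and hence for any labels and any algorithm that produces such weights. The lower edge of the outer-product Hessian is at most the Marchenko–Pastur edge, and its inverse trace is at least the Marchenko–Pastur value. The weights are unrestricted for one-hidden-layer ReLU networks of width proportional to the input dimension, and for narrower networks of any depth. For deep networks of proportional width we allow a bounded bulk plus finitely many spikes. When the backward signals are spread over many neurons, we determine the whole bulk spectrum and express the add-one-in lower bound through the effective Hessian rank.

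## 1 Introduction

The test loss of a model often peaks at the size where it first fits its training set (Belkin et al., 2019). In linear regression the cause is known: the sample covariance becomes nearly singular. Singh et al. (2022) proposed that in a neural network this role is played by the Hessian at the optimum. Their add-one-in expansion of the population risk contains the inverse Hessian. In their experiments, its smallest non-zero eigenvalue collapses at $p\approx Kn$ for the squared loss with $K$ outputs, and at $p\approx n$ for cross-entropy.

The obstacle to proving this is that the optimum depends on the data. The gradients at the training points are then dependent, and there are about as many adjustable weights as samples. Singh et al. therefore assume that the smallest eigenvalue after training is within a constant factor of its value at initialization.

This obstacle is real. Give each training input a ReLU unit that equals one on that input and zero on the others. The Hessian with respect to the $n$ readout weights is then exactly $I/n$. So trained features can remove the collapse entirely.

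We show that this cannot happen for the Hessian in all the parameters when $p\asymp n$. The training inputs contain $nd$ random coordinates. The influence of training on the bulk spectrum can be described with far less information.

**Contributions**

- Section 3: We prove sharp bounds on the lower edge and the inverse trace of the outer-product Hessian, uniformly over the weights and the loss.
- Section 4: We deduce a double descent lower bound for the add-one-in term and for the label sensitivity of any differentiable interpolating procedure. We also obtain the Marchenko–Pastur law at trained weights.
- Section 5: We give a condition under which cross-entropy moves the collapse to $p=n$.

## 2 Setup and background

### 2.1 The Hessian

Let $f_\theta:\mathbb R^d\to\mathbb R^K$ be a network with $\theta\in\mathbb R^p$. Write $J(x)\in\mathbb R^{K\times p}$ for its Jacobian in $\theta$, computed with $\mathrm{ReLU}'(0)=0$, and put $J_i=J(x_i)$. Let $\Lambda_i\succeq0$ be the Hessian of the $i$-th loss in the network output. The outer-product Hessian is
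$$H=\frac1n\sum_{i=1}^nJ_i^\top\Lambda_iJ_i ,$$
with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. For the squared loss $\Lambda_i=I$, and $H$ is the full Hessian at every smooth interpolating minimum. With $\|\cdot\|$ the operator norm, set
$$N=\sum_i\operatorname{rank}\Lambda_i,\qquad r=\min(p,N),\qquad \beta=\max_i\|J_i\|^2\cdot\max_i\|\Lambda_i\| .$$
Thus $N=Kn$ for the squared loss.

### 2.2 Data and networks

We let $d\to\infty$ with $p/B\le n\le Bp$. The integers $K$ and $B$ are arbitrary and fixed, as is a sequence $\kappa_d\to0$.

**Assumption 1.** The inputs are independent copies of $x=T(g)$, where $g$ is a standard Gaussian vector of any dimension, $T$ is $B$-Lipschitz, and $\mathbb E|x|^2=d$.

**Assumption 2.** One of the following holds.

**(N) Narrow networks.** $f_\theta(x)=F_\omega(Wx)$ with $W\in\mathbb R^{m\times d}$ and $m=o(d)$. The map $F_\omega$ is arbitrary and has $o(md)$ parameters. *Every $\theta$ at which the $J_i$ are defined is admissible.*

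**(S) Shallow ReLU networks.** $f_\theta(x)=A\,\mathrm{ReLU}(Wx+b)+b'$, with width $d/B\le m\le Bd$ and $x\sim\mathcal N(0,I_d)$. *Every $\theta$ is admissible.*

**(W) Wide deep networks.** There are $L\le B$ hidden layers with widths in $[d/B,Bd]$, and
$$h^0=x,\quad z^l=W^lh^{l-1}+b^l,\quad h^l=\phi(z^l),\quad f_\theta=W^{L+1}h^L+b^{L+1}.$$
Either $\phi$ is ReLU, or $|\phi(0)|\le B$ and both $\phi$ and $\phi'$ are $B$-Lipschitz. Let $v^{l,k}=\partial f^k_\theta/\partial h^l$ be the backward signals. A parameter is admissible if, for all $l\le L$ and $k\le K$:

1. at most $B$ singular values of $W^l$ exceed $B$;
2. $|z^l(x_i)|\le B\sqrt d$ and $|v^{l,k}(x_i)|\le B$ for all $i$, and $\max_i\|J_i\|^2\ge d/B$;
3. for ReLU only, $\frac1n\sum_{i,j}v^{l,k}_j(x_i)^2\,\mathbf 1\{|z^l_j(x_i)|\le1/\log d\}\le\kappa_d$.

**Note on the assumptions.** Nothing is assumed about the labels, the initialization or the optimizer. Case (N) includes every fully connected network of fixed depth and widths $o(d)$, with any activation. In (W), condition 1 allows the large spikes created by feature learning. Condition 2 says that the signals have their usual size. Condition 3 says that little backward signal passes through units at their kink. All three can be checked on the trained network.

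## 3 Bounds on the Hessian spectrum

All proofs are in Appendix A.

> **Theorem 1.** Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $c>0$ such that the following holds with probability tending to one. For all admissible $\theta$ and all $\Lambda_1,\dots,\Lambda_n\succeq0$ with $N\ge p/B$ and $\beta>0$, and with $j_0=\lfloor r-cp\rfloor$,
> $$\lambda_{j_0}(H)\le\frac\beta n\Big[\big(1-\sqrt{N/p}\big)^2+\varepsilon\Big],\tag{1}$$
> $$\sum_{j\le j_0}\frac1{\lambda_j(H)}\ge\frac n\beta\cdot\frac{rp}{|N-p|+\varepsilon p}.\tag{2}$$

Both bounds are sharp. Linear regression with standard Gaussian inputs belongs to (N), and attains them as $\varepsilon\to0$ by the Marchenko–Pastur theorem.

**Remark.** Bound (1) concerns a positive fraction of the top $r$ eigenvalues. If $\operatorname{rank}H\ge r-o(p)$, it therefore bounds the smallest *non-zero* eigenvalue. It also survives perturbations of rank $o(p)$. In (S), and in (N) with ReLU activations, the network is locally linear in the first-layer weights. The full Hessian then differs from $H$ by rank $o(p)$, so (1) holds for it wherever the network is smooth on the training inputs.

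**Idea of the proof.** Suppose the normalized gradient is a $\rho$-Lipschitz function of the input. Spectral statistics then deviate with probability $e^{-cn/\rho^2}$. In a general network $\rho$ is not small, and for ReLU it is infinite. We therefore *freeze*, separately for each sample, the few quantities responsible for the roughness, and take a union bound over their values. A pigeonhole argument over scales makes the cost of this union bound $o(n/\rho^2)$.

This reduces the problem to independent columns with unknown, unequal covariances. We then show that the isotropic ensemble is extremal among all such ensembles.

**Related work.** Trading isoperimetry against a union bound over weights is the method of Bubeck and Sellke (2021). Concentration of spectral measures goes back to Guionnet and Zeitouni (2000). Marchenko–Pastur equations for independent concentrated vectors appear in El Karoui (2009) and Louart and Couillet (2018), and Lemma 5 is a variant of these. For features fixed in advance, Holzmüller (2021) and Mourtada (2022) prove distribution-free trace bounds analogous to (2).

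## 4 Double descent behaviour

### 4.1 Lower bounds

In the add-one-in expansion of Singh et al. (2022), the gap between population and training loss is, to first order, $\frac1{n+1}\operatorname{tr}[(H+\lambda)^{-1}C_\ell]$. Here $C_\ell$ is the population second moment of the loss gradient, and the functional part of the Hessian is assumed to vanish. Write also $C=\mathbb E[J(x)^\top J(x)]$.

> **Corollary 2.** On the event of Theorem 1, the following hold for every $\mu>0$.
>
> (a) If $\operatorname{rank}H\ge r-cp/4$ and at most $cp/4$ eigenvalues of $C_\ell$ are below $\mu$, then
> $$\frac1n\operatorname{tr}(H^+C_\ell)\ge\frac{\mu p}\beta\cdot\frac{\min(p,N)}{|N-p|+\varepsilon p}.$$
>
> (b) Take the squared loss. Let $y\mapsto\theta(y)$ be any procedure that interpolates all label vectors near a given $y\in\mathbb R^{Kn}$ and is differentiable at $y$. Suppose that $\theta(y)$ is admissible, that the training outputs are differentiable there, and that at most $cp/4$ eigenvalues of $C$ are below $\mu$. Then
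> $$\mathbb E_x\Big\|J(x)\frac{\partial\theta}{\partial y}\Big\|_F^2\ge\frac{\mu p}\beta\cdot\frac{Kn}{p-Kn+\varepsilon p}.$$

Part (b) involves no influence-function approximation. Its left side is the variance of the test prediction per unit variance of infinitesimal label noise.

### 4.2 The whole spectrum

For the architecture (W), define
$$\Delta_\theta(x)=\sum_{l,k,j}v^{l,k}_j(x)^2\,\mathbf 1\Big\{|v^{l,k}_j(x)|>\log^{-3}d,\ \text{ or }\ \phi=\mathrm{ReLU}\text{ and }|z^l_j(x)|\le1/\log d\Big\}.$$
Call $\theta$ *diffuse* if all $\|W^l\|\le B$, all $|b^l|\le B\sqrt d$, and both the training average and the expectation of $\Delta_\theta$ are at most $\kappa_d$. An evenly spread backward signal has coordinates of size $d^{-1/2}$, far below the cutoff.

> **Theorem 3.** Take the architecture (W) under Assumption 1, and fix $\lambda_0>0$. Put $\lambda=\lambda_0/d$, and let $r_\lambda=\operatorname{tr}[H(H+\lambda)^{-1}]$ be the effective rank. With probability tending to one, the following hold uniformly over diffuse $\theta$.
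>
> (a) Fix a compactly supported Lipschitz function $\psi$. For all $0\preceq\Lambda_i\preceq I$, the statistic $\frac1p\operatorname{tr}\psi(dH)$ is within $o(1)$ of its expectation over fresh inputs, with $\theta$ and the $\Lambda_i$ held fixed.
>
> (b) For the squared loss,
> $$\frac1n\operatorname{tr}[C(H+\lambda)^{-1}]\ge\frac{K\,r_\lambda}{Kn-r_\lambda}-o(1).$$
>
> (c) For the squared loss with $K=1$, we have $r_\lambda=\operatorname{tr}[C(C+\gamma)^{-1}]+o(p)$, where $\gamma>0$ solves the Marchenko–Pastur equation
> $$\frac\lambda\gamma+\frac1n\operatorname{tr}[C(C+\gamma)^{-1}]=1 .$$

**Takeaways.** For diffuse weights, training changes the bulk spectrum only through the law of $J(x)$ and the matrices $\Lambda_i$. Reusing the training inputs has no further effect, even if the network has memorized their labels.

**Location of the threshold.** Part (b) needs no lower bound on $C$. It grows without bound as the effective Hessian rank approaches $Kn$, however many parameters are redundant. This supports the proposal of Singh et al. to locate the threshold by the rank of the Hessian.

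## 5 The case of cross-entropy

Let $\pi_i$ be the softmax output on sample $i$. Then $\Lambda_i=\operatorname{diag}(\pi_i)-\pi_i\pi_i^\top$ has rank $K-1$, and Theorem 1 forces a collapse at $p=(K-1)n$. The collapse comes earlier if each sample has one main competing class. Let $q_i$ be the mass of $\pi_i$ outside its two largest entries.

> **Corollary 4.** Under Assumptions 1 and 2, bound (1) holds with $N$ replaced by $n$ and $r$ by $\min(p,n)$, simultaneously for all admissible $\theta$ with $\beta>0$ and
> $$\frac1n\sum_iq_i\le\kappa_d\max_i\|\Lambda_i\| .$$

For such networks the spectral gap closes at $p=n$ whatever the number of classes, which is the location observed by Singh et al. We do not prove that training produces this condition.

## 6 Discussion

**Summary.** The collapse of the Hessian spectrum at the interpolation threshold does not depend on the weights staying close to initialization. In the settings above it occurs at every admissible parameter, at least as fast as in linear regression.

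**Related theoretical work.** Pennington and Worah (2018), Fan and Wang (2020), Montanari and Zhong (2022), and Benigni and Paquette (2025) study Fisher or tangent kernel spectra at random weights.

For data-dependent weights, the closest results we know keep the number of neurons fixed. They include Kac–Rice analyses of critical points (Maillard et al., 2020; Asgari et al., 2025), where weighted Wishart Hessians appear, and the bulk spectrum along gradient descent (Montanari and Wang, 2026). Our results allow growing width, several layers and arbitrary training.

Test-error curves for trained two-layer networks have been obtained through a convex reformulation for quadratic activations (Erba et al., 2025), and through dynamical mean-field theory (Montanari and Urbani, 2025; Martin et al., 2026).

**Limitations and directions for future work.** We control the Hessian, the first-order add-one-in term and the infinitesimal label sensitivity. We do not bound the remainder of the add-one-in expansion, so we do not prove that the population risk diverges at a fixed noise level. Other open questions are the functional Hessian away from interpolation, the removal of the conditions in (W), and useful rates of convergence.

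## References

- Asgari, Montanari, Saeed (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples.
- Belkin, Hsu, Ma, Mandal (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off.
- Benigni, Paquette (2025). Eigenvalue distribution of the neural tangent kernel in the quadratic scaling.
- Bubeck, Sellke (2021). A universal law of robustness via isoperimetry.
- El Karoui (2009). Concentration of measure and spectra of random matrices.
- Erba, Troiani, Zdeborová, Krzakala (2025). The nuclear route. arXiv:2505.17958.
- Fan, Wang (2020). Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks.
- Guionnet, Zeitouni (2000). Concentration of the spectral measure for large matrices.
- Holzmüller (2021). On the universality of the double descent peak in ridgeless regression.
- Louart, Couillet (2018). Concentration of measure and large random matrices with an application to sample covariance matrices.
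- Maillard, Ben Arous, Biroli (2020). Landscape complexity for the empirical risk of generalized linear models.
- Martin, Biroli, Bach (2026). High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
- Montanari, Urbani (2025). Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.
- Montanari, Wang (2026). Phase transitions for feature learning in neural networks. arXiv:2602.01434.
- Montanari, Zhong (2022). The interpolation phase transition in neural networks. arXiv:2007.12826.
- Mourtada (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices.
- Pennington, Worah (2018). The spectrum of the Fisher information matrix of a single-hidden-layer neural network.
- Singh, Lucchi, Hofmann, Schölkopf (2022). Phenomenology of double descent in finite-width neural networks. arXiv:2203.07337.

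## A Omitted proofs

Implicit constants depend on $K$, $B$ and any subscripts. We write $\|\cdot\|_1$ for the nuclear norm.

By Gaussian concentration, a real $\ell$-Lipschitz function $F$ of $(x_1,\dots,x_n)$ satisfies
$$\operatorname{Var}F\le B^2\ell^2,\qquad \mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(2B^2\ell^2)}.\tag{3}$$
Since $n=O(d^2)$, with probability tending to one $\sqrt d/2\le|x_i|\le2\sqrt d$ for all $i$. Let $\bar x$ be the projection of $x$ onto the ball of radius $2\sqrt d$.

A family of deterministic maps $Y_i:\mathbb R^d\to\mathbb R^{p\times K_i}$, with $i\le n$ and $K_i\le K$, is *$\rho$-regular* if each map is $O(1)$-bounded and $\rho$-Lipschitz in Frobenius norm. We also write $Y_i$ for $Y_i(x_i)$, and $Y=(Y_1,\dots,Y_n)\in\mathbb R^{p\times N}$. The family is *centered* if all $\mathbb EY_i=0$.

### A.1 Independent columns

Take a centered $\rho$-regular family with $\rho\le1$. For $z\in\mathbb C\setminus[0,\infty)$, put $M=YY^\top$ and $G=(M-z)^{-1}$, and let $\bar G=\mathbb EG$. Let $V_i$ be the $i$-th diagonal block of $-z(Y^\top Y-z)^{-1}$, and set
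$$U_i(z)=\mathbb EV_i,\qquad \Sigma(z)=\sum_i\mathbb E[Y_iU_i(z)Y_i^\top].$$
For a deterministic matrix $A$, write $\mathcal C_i(A)=\mathbb E[Y_i^\top AY_i]$.

**Lemma 5.** We have
$$\|\bar G(\Sigma(z)-z)-I\|_1=O_z(\rho p),\qquad \|U_i(z)(I+\mathcal C_i(\bar G))-I\|=O_z(\rho).\tag{4}$$

*Proof.* Let $G_i$ be the resolvent with block $i$ removed, and let $A_i=Y_i^\top G_iY_i$. The Schur complement and Woodbury formulas give
$$V_i=(I+A_i)^{-1},\qquad GY_i=G_iY_iV_i,\qquad G-G_i=-G_iY_iV_iY_i^\top G_i .$$
The operator norms of $G$, $G_i$, $V_i$ and $GY$ are $O_z(1)$. Hence $\|G-G_i\|_1=O_z(1)$. The bound on $GY$ also shows that the resolvent is an $O_z(1)$-Lipschitz function of $Y$ in Frobenius norm, and likewise for $G_i$.

Centering and (3) give $\|\mathbb EY_iY_i^\top\|=O(\rho^2)$, so $\|\mathcal C_i(A)\|=O(\rho^2)\|A\|_1$. By independence,
$$\mathbb EA_i=\mathcal C_i(\mathbb EG_i)=\mathcal C_i(\bar G)+O_z(\rho^2).$$
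The matrix $A_i$ is $O_z(\rho)$-Lipschitz in the inputs, so $\mathbb E\|A_i-\mathcal C_i(\bar G)\|=O_z(\rho)$. Taking expectations in $V_i(I+A_i)=I$ gives the second estimate.

For an independent copy, $V_i-V_i'=V_i(A_i'-A_i)V_i'$. Thus $\mathbb E\|V_i-U_i(z)\|=O_z(\rho)$. Now
$$I+z\bar G=\mathbb E[GM]=\sum_i\mathbb E[G_iY_iV_iY_i^\top].$$
Replacing $V_i$ by $U_i(z)$ changes each term by $O_z(\rho)$ in nuclear norm. The term then factors as $\mathbb EG_i\cdot\mathbb E[Y_iU_i(z)Y_i^\top]$. Replacing $\mathbb EG_i$ by $\bar G$ costs a further $O_z(\rho^2)$. Summing over $i$ proves the first estimate. ∎

For $t>0$, let $g_y(t)$ be the positive root of $tg^2+(y-1+t)g=1$. It is the Stieltjes transform at $-t$ of the Marchenko–Pastur law. In particular,
$$g_y(t)-\frac{(1-y)_+}t\ \uparrow\ \frac{\min(1,y)}{|1-y|}\qquad\text{as }t\downarrow0.\tag{5}$$

**Lemma 6.** Take a sequence of centered $\rho$-regular families with $\rho\to0$, $N/p\to y\in(0,\infty)$ and
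$$\sum_i\operatorname{tr}\big(\mathbb EY_i^\top Y_i-I\big)_+=o(p).\tag{6}$$

(a) If $a>(1-\sqrt y)^2$, then $\limsup\frac1p\mathbb E\#\{j:\lambda_j(M)\ge a\}<\min(1,y)$.

(b) If $t>0$, then $\liminf\frac1p\mathbb E\operatorname{tr}(M+t)^{-1}\ge g_y(t)$.

*Proof.* (a) Suppose that, along a subsequence, the expected count is $r-o(p)$.

*Step 1: removing outliers of the covariance.* Let $S=\mathbb EM$. Since $\operatorname{tr}S=O(p)$, we may assume that its spectral distribution converges to a law with finite mean. Choose $b_d\to\infty$ so slowly that the means of the spectral distributions restricted to $[0,b_d]$ converge to that mean. These restrictions are then uniformly integrable.

Project all $Y_i$ onto the spectral subspace $\{S\le b_d\}$. This removes $o(p)$ dimensions. It preserves the hypotheses and, by interlacing, our supposition. We may therefore assume that
$$\operatorname{tr}(SP)=o(p)\quad\text{whenever }0\preceq P\preceq I\text{ and }\operatorname{tr}P=o(p).\tag{7}$$

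*Step 2: passing to the real axis.* Fix $u$ with $(1-\sqrt y)^2<u<\min\{a,(1+\sqrt y)^2\}$. Let $z=u+\mathrm i\eta$, with $0<\eta<1$ fixed for now.

Choose a singular value decomposition of $Y$. Call one of its $r$ singular values *bad* if its square is below $a$. The expected number of bad values is $o(p)$. Split $\bar G$ and $-z\,\mathbb E(Y^\top Y-z)^{-1}$ into the contribution of the bad singular vectors and the rest.

The bad parts have operator norm $O_\eta(1)$ and nuclear norm $o(p)$. The other parts involve only eigenvalues in $\{0\}\cup[a,\infty)$. They are therefore defined and bounded at $z=u$, and change by $O(\eta)$ in operator norm between $u$ and $u+\mathrm i\eta$. Here the constants may depend on $u$ and $a$.

At $z=u$, denote these remaining parts of $\bar G$ and $U_i(z)$ by $\Gamma$ and $U_i$. They are real symmetric matrices. Put
$$D=\sum_i\mathbb E[Y_iU_iY_i^\top]-uI .$$

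Let $\Delta$ be the bad part of $\bar G$, and let $P$ be the expected projection onto the bad left singular vectors. By (7),
$$\|\Delta S^{1/2}\|_F^2\le\eta^{-2}\operatorname{tr}(SP)=o(p),\qquad \sum_i\|\mathcal C_i(\Delta)\|\le\eta^{-1}\operatorname{tr}(SP)=o(p).$$
By Cauchy–Schwarz, $\Sigma(z)=S^{1/2}RS^{1/2}$ with $\|R\|=O_\eta(1)$. Hence $\|\Delta(\Sigma(z)-z)\|_1=o(p)$. We also have
$$\sum_i\|U_i(z)-U_i\|_1=O(\eta p)+o(p),\qquad \|D\|_1=O(p).$$
Insert these estimates in (4). The resulting errors are $O(\eta p)+o(p)$, and $\eta$ is arbitrary. Thus
$$\|\Gamma D-I\|_1=o(p),\qquad \sum_i\|U_i(I+\mathcal C_i(\Gamma))-I\|=o(p).\tag{8}$$
Set $g=\operatorname{tr}\Gamma/p$ and $s=\sum_i\operatorname{tr}U_i/p$. Both are bounded. Since $YY^\top$ and $Y^\top Y$ share their $r$ leading eigenvalues,
$$s=N/p-1-ug.\tag{9}$$

*Step 3: signs.* Work in an eigenbasis of $D$, with eigenvalues $D_j$. By (8), $\sum_j|\Gamma_{jj}D_j-1|=o(p)$. In particular, $\Gamma_{jj}D_j>0$ for all but $o(p)$ indices.

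If $N\le p$, all the remaining eigenvalues of $Y^\top Y$ exceed $u$. So $U_i\preceq0$ and $D\prec0$. Put $\varsigma=-1$.

If $N>p$, then $\Gamma\succeq0$. By (8), $U_i$ is on average within $o(1)$ of $(I+\mathcal C_i(\Gamma))^{-1}\succ0$. Replace each $U_i$ by its positive part. This changes $D$ by $o(p)$ in nuclear norm and $s$ by $o(1)$, and gives $D\succeq-uI$. The first two observations of this step hold for the new $D$. Put $\varsigma=1$.

In both cases, the entries $\Gamma_{jj}$ and $D_j$ whose sign differs from $\varsigma$ are bounded and $o(p)$ in number. Using $\varsigma U_i\succeq0$ and (6), we get
$$\frac1p\sum_j|\Gamma_{jj}|=\varsigma g+o(1),\qquad \frac1p\sum_j|D_j|=\frac\varsigma p\operatorname{tr}D+o(1)\le\varsigma(s-u)+o(1).$$
By Cauchy–Schwarz, the product of the two left sides is at least
$$\Big(\frac1p\sum_j|\Gamma_{jj}D_j|^{1/2}\Big)^2\ge1-o(1).$$
Together with (9), this gives
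$$1-o(1)\le g\,(y-1-u-ug)\le\frac{(y-1-u)^2}{4u}.$$
The last quantity is less than one for $(1-\sqrt y)^2<u<(1+\sqrt y)^2$. This is a contradiction.

(b) Use (4) directly at $z=-t$, with no splitting. The matrices $\Gamma=\bar G$, $U_i(-t)$ and $D=\Sigma(-t)+t$ are positive definite. The same Cauchy–Schwarz argument gives $g\,(y-1+t+tg)\ge1-o(1)$. As $g>0$, we conclude that $g\ge g_y(t)-o(1)$. ∎

### A.2 Freezing the dependence on training

Write $A\approx A'$ if $A-A'$ is the sum of a matrix of rank $o(p)$ and a matrix of squared Frobenius norm $o(p)$. All errors below are uniform in $\theta$.

Let $\Pi$ be the coordinate projection onto the first-layer weights in (N) and (S), and onto $W^1,\dots,W^L$ in (W). It has corank $o(p)$. Put $J_*=\max_i\|J_i\|$, assumed positive.

**Lemma 7.** There are at most $\log d$ deterministic finite collections $\mathcal A_\nu$ of $\rho_\nu$-regular families $Z_i:\mathbb R^d\to\mathbb R^{p\times K}$ with
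$$\max_\nu\rho_\nu\to0,\qquad \max_\nu\rho_\nu^2\log|\mathcal A_\nu|=o(p),\tag{10}$$
for which the following holds with probability tending to one. For each admissible $\theta$, some family in these collections satisfies
$$\sum_i\|Z_i(x_i)-\Pi J_i^\top/J_*\|_F^2=o(p),\qquad (\mathbb EZ_1,\dots,\mathbb EZ_n)\approx0.\tag{11}$$
Here the expectations are taken with the family held fixed.

*Proof for (N).* We have $\Pi J_i^\top/J_*=T_i\otimes x_i/\sqrt d$, where $T_i\in\mathbb R^{m\times K}$ and $\|T_i\|\le2$. Take
$$Z_i(x)=T_i'\otimes\bar x/\sqrt d,$$
with each $T_i'$ ranging over a $\zeta$-net in Frobenius norm. Then $\rho=O(d^{-1/2})$ and $\log|\mathcal A|=O(nm\log(1/\zeta))$. The choice $\zeta=m/d$ gives (10) and the first part of (11). The matrix of means has rank at most $m$. ∎

*Proof for (S).* We have $\Pi J_i^\top/J_*=s(x_i)\otimes x_i/\sqrt d$. Row $j$ of $s(x)$ is $a_j\mathbf 1\{w_j\cdot x+b_j>0\}$, where the $a_j\in\mathbb R^K$ are rescaled output weights. Moreover $\|s(x_i)\|_F^2\le4K$.

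Without changing any $s(x_i)$, we may take $|w_j|=1$, $|b_j|\le3\sqrt d$ and $|a_j|^2\le4K$. Let $\alpha_j$ be the fraction of training inputs that activate unit $j$. Then $\sum_j|a_j|^2\alpha_j\le4K$.

Since $n/d\to\infty$, two facts hold with probability tending to one. First, $\|\sum_ix_ix_i^\top\|\le2n$. Second, by the Vapnik–Chervonenkis inequality, every slab contains a fraction of the inputs within $o(1)$ of its Gaussian mass.

Fix $\zeta\in(0,1)$. We use a decreasing sequence $1=\epsilon_0>\epsilon_1>\cdots$, specified below. Errors are measured in squared Frobenius norm, averaged over the samples.

*Rare units.* For some $k\le4K/\zeta$, the units with $\epsilon_{k+1}<\alpha_j\le\epsilon_k$ contribute at most $\zeta$ to $\sum_j|a_j|^2\alpha_j$. Delete them, with error $\zeta$. For the units with $\alpha_j\le\epsilon_{k+1}$, freeze the gate on every sample. The logarithm of the number of choices is at most $nm\,\mathsf h(\epsilon_{k+1})$, where $\mathsf h$ is the binary entropy.

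*Common units.* The remaining units satisfy $\sum_j|a_j|^2\le4K/\epsilon_k$. Put $\eta=\zeta\epsilon_k$, and replace their gates by linear ramps on $[-\eta,\eta]$. By the slab estimate, the error is $O(\zeta)$.

Let $V$ have rows $|a_j|w_j$ for these units, so $\|V\|_F^2\le4K/\epsilon_k$. Their smoothed contribution to $s$ has the form $\Psi(Vx)$, with $\Psi$ being $1/\eta$-Lipschitz.

Let $Q>1$. For some $l\le l_{\max}=4K/(\epsilon_k\zeta\eta^2)$, the squared singular values of $V$ in $(Q^l/d,Q^{l+1}/d]$ sum to at most $\zeta\eta^2$. Split $V=V_{\rm small}+V_{\rm mid}+V_{\rm large}$ accordingly. Deleting $V_{\rm mid}$ has error $O(\zeta)$.

The rank of $V_{\rm large}$ is at most $4Kd/(\epsilon_kQ^{l+1})$. The matrix $(V_{\rm large}x_i)_i$ has Frobenius norm $O(\sqrt{n/\epsilon_k})$. Replace it by a point $(u_i)_i$ of a net of mesh $\eta\sqrt{n\zeta}$, again with error $O(\zeta)$. Given the range of $V_{\rm large}$, the logarithm of the size of this net is $O_{\zeta,\epsilon_k}(nd/Q^{l+1})$.

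*The family.* Let $\tilde s_i(x)$ consist of the frozen rare rows and the rows $\Psi(V_{\rm small}x+u_i)$, projected onto the Frobenius ball of radius $2\sqrt K$. The projection does not increase the error. Put
$$Z_i(x)=\tilde s_i(x)\otimes\bar x/\sqrt d .$$
This family is regular with $\rho^2=O(Q^l/(d\eta^2))$.

The parameters shared by all samples are $O(d^2)$ polynomially bounded numbers. Discretizing them to inverse-polynomial accuracy costs $O(d^2\log d)$. So the collection indexed by $(k,l)$ satisfies
$$\frac{\rho^2\log|\mathcal A|}p\le O_{\zeta,\epsilon_k}\Big(\frac1Q\Big)+O\Big(\frac{Q^{l_{\max}}}{\eta^2}\Big)\Big(\mathsf h(\epsilon_{k+1})+\frac{\log d}d\Big).$$
Given $\epsilon_k$, choose first $Q$ and then $\epsilon_{k+1}\le\epsilon_k/2$ so that this is at most $\zeta$ for large $d$. These choices do not depend on the data or on $\theta$.

Finally, for random vectors $\delta$ and $h$,
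$$\|\operatorname{Cov}(\delta,h)\|_F^2\le\|\operatorname{Cov}(h)\|\;\mathbb E|\delta|^2.\tag{12}$$
Since $\mathbb E\bar x=0$, this gives $\|\mathbb EZ_i\|_F=O(d^{-1/2})$. Letting $\zeta\to0$ slowly enough proves the lemma. ∎

*Proof for (W).* Treat each output $k$ separately and omit its index. With $\delta^l=\phi'(z^l)\circ v^l$, the gradient in $W^l$ is $\delta^l\otimes h^{l-1}$.

Let $V^l$ be $W^l$ with its $B$ largest singular values removed, so $\|V^l\|\le B$. Define
$$u_i^l=z^l(x_i)-V^lh^{l-1}(x_i),\qquad w_i^l=v^l(x_i)-(V^{l+1})^\top\delta^{l+1}(x_i)\quad(l<L\text{ for }w_i^l).$$
For each $l$, each of these two collections of vectors lies in a subspace of dimension at most $B+1$ that does not depend on $i$. Their norms are $O(\sqrt d)$ and $O(1)$, respectively.

Let $\chi=\phi'$ in the smooth case. For ReLU, let $\chi$ be the linear ramp that agrees with $\phi'$ outside $[-1/\log d,1/\log d]$.

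Consider the scales $\tau=d^{-1/4}\log^{3j}d$, $j\ge0$, for which $\tau'=\tau\log^3d\le1$. Their number tends to infinity and is at most $\log d$. The intervals $(\tau,\tau']$ are disjoint. So for one of them the backward coordinates with modulus in $(\tau,\tau']$ have total square $o(n)$, summed over samples, layers and outputs.

Let $[\cdot]_\tau$ clip each coordinate to $[-\tau,\tau]$. Let $\xi_i^l$ be the vector $\delta^l-\chi(z^l)\circ[v^l]_\tau$ at $x_i$, restricted to the coordinates where $|v^l_j(x_i)|>\tau'$. It has norm $O(1)$ and at most $B^2/\tau'^2$ non-zero entries.

For an arbitrary input $x$, define
$$\tilde h^0=\bar x,\qquad \tilde z^l=V^l\tilde h^{l-1}+u_i^l,\qquad \tilde h^l=\phi(\tilde z^l),$$
$$\tilde v^L=v^L,\qquad \tilde\delta^l=\xi_i^l+\chi(\tilde z^l)\circ[\tilde v^l]_\tau,\qquad \tilde v^{l-1}=(V^l)^\top\tilde\delta^l+w_i^{l-1}.$$
Here $v^L$ is a row of $W^{L+1}$ and does not depend on $x$. The corresponding column of $Z_i(x)$ is $(\tilde\delta^l\otimes\tilde h^{l-1})_{l\le L}/J_*$.

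*Accuracy.* At $x=x_i$ the forward pass is exact. The error in $\tilde\delta^l$ is bounded by a constant times the sum of three terms: the error in $\tilde\delta^{l+1}$, the norm of the coordinates of $v^l$ with modulus in $(\tau,\tau']$, and, for ReLU, the norm of its coordinates near a kink. Induction on $l$ gives the first part of (11).

*Regularity.* By induction, $|\tilde h^l|=O(\sqrt d)$ and $|\tilde\delta^l|=O(1)$, and $\tilde z^l,\tilde h^l$ are $O(1)$-Lipschitz. Clipping gives
$$\operatorname{Lip}(\tilde\delta^l)\le O(\tau\log d)+O(1)\operatorname{Lip}(\tilde\delta^{l+1}),$$
where the last term is absent for $l=L$. Since $J_*^2\ge d/B$, the family is regular with $\rho=O(\tau\log d)=o(1)$.

*Counting.* The family is specified by $O(d^2)$ shared numbers and, for each sample, by $O(\tau'^{-2})$ numbers and positions. The numbers are polynomially bounded, and the family is polynomially Lipschitz in them, uniformly in $x$. So the set of all such families has a $1/d$-net, consisting of such families, with
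$$\log|\mathcal A|=O(p\,\tau'^{-2}\log d).$$
Thus $\rho^2\log|\mathcal A|=O(p/\log^3d)$.

*Means.* By (3) and (12), $\mathbb E[\tilde\delta^l\otimes\tilde h^{l-1}]$ is within $O(1)$ of $\mathbb E\tilde\delta^l\otimes\mathbb E\tilde h^{l-1}$.

The vector $\mathbb E\tilde h^{l-1}$ is an $O(1)$-Lipschitz function of $(u_i^1,\dots,u_i^L)$. This tuple ranges over a ball of radius $O(\sqrt d)$ in a space of bounded dimension. Covering the ball shows that, for all $i$, these vectors lie within $\sqrt d/\log d$ of one subspace of dimension $(\log d)^{O(1)}$.

Hence the matrix of means is within $o(\sqrt p)$, in Frobenius norm, of a matrix of rank $d(\log d)^{O(1)}=o(p)$. ∎

### A.3 Proof of Theorem 1

Write $\Lambda_i/\max_j\|\Lambda_j\|=L_iL_i^\top$, where $L_i$ has $\operatorname{rank}\Lambda_i$ columns and $\|L_i\|\le1$. The matrix $Y^\theta=(J_i^\top L_i/J_*)_i$ satisfies
$$Y^\theta(Y^\theta)^\top=nH/\beta .$$
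Take the family $Z\in\mathcal A_\nu$ given by Lemma 7. Round each $L_i$ to a point $L_i'$ of a $\rho_\nu$-net of the operator-norm unit ball. This adds $O(n\log(1/\rho_\nu))$ to $\log|\mathcal A_\nu|$, which preserves (10). Put
$$Y_i=(Z_i-\mathbb EZ_i)L_i' .$$
These form a centered regular family, and (11) gives $Y^\theta\approx Y$.

Attach to each pair $(Z,L')$ a statistic that is $O(p^{-1/2})$-Lipschitz in the matrix $Z$. By (3), it deviates from its mean by more than $t$ with probability at most $2\exp(-\Omega(t^2p/\rho_\nu^2))$. By (10) and a union bound, all these statistics are simultaneously within $o(1)$ of their means, with probability tending to one. We use this twice.

First, take $\frac1p\sum_i\|Z_i^\top Z_i-\mathbb EZ_i^\top Z_i\|_F$. Its mean is $O(\rho_\nu)$. Together with (11) and $\|J_i\|\le J_*$, this shows that $\sum_i\operatorname{tr}(\mathbb EZ_i^\top Z_i-I)_+=o(p)$. Centering and multiplying by $L_i'$ preserve this, so $Y$ satisfies (6).

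Second, take $\frac1p\operatorname{tr}\psi(YY^\top)$, where $\psi$ has bounded variation and $s\mapsto\psi(s^2)$ is Lipschitz. The Hoffman–Wielandt inequality for singular values gives the required Lipschitz bound. With interlacing, it also shows that the statistic changes by $o(1)$ under $\approx$. Therefore, uniformly in $\theta$ and the $\Lambda_i$,
$$\frac1p\operatorname{tr}\psi(nH/\beta)=\frac1p\mathbb E\operatorname{tr}\psi(YY^\top)+o(1).\tag{13}$$

For (1), let $e=(1-\sqrt{N/p})^2$, and let $\psi$ rise linearly from $0$ at $e+\varepsilon/2$ to $1$ at $e+\varepsilon$. Suppose that no $c>0$ works on the event just constructed. Then along some sequence of outcomes and parameters, $nH/\beta$ has $r-o(p)$ eigenvalues above $e+\varepsilon$. By (13), the corresponding families have $r-o(p)$ eigenvalues above $e+\varepsilon/2$ in expectation. On a subsequence where $N/p$ converges, this contradicts Lemma 6(a).

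For (2), take $\psi(\lambda)=1/(\lambda+t)$ and put $y=N/p$. Lemma 6(b) holds uniformly, by the same subsequence argument. With (13), it gives
$$\frac1p\sum_{j\le j_0}\frac1{\lambda_j(nH/\beta)}\ge g_y(t)-\frac{(1-y)_+}t-\frac ct-o(1).$$
By (5) and compactness of the range of $y$, we can choose $t$, and then decrease $c$, so that the right side is at least $\min(1,y)/(|1-y|+\varepsilon)$. This is (2). ∎

### A.4 Proofs of the corollaries

*Corollary 2.* For (a), we have $C_\ell\succeq\mu P$ for a projection $P$ of corank at most $cp/4$. By Ky Fan's inequality, $\operatorname{tr}(PH^+)$ is at least the sum of the eigenvalues of $H^+$ without its $\lfloor cp/4\rfloor$ largest. By the rank assumption, this sum is at least $\sum_{j\le j_0}1/\lambda_j(H)$. Apply (2).

For (b), stack the $J_i$ into $\mathbf J\in\mathbb R^{Kn\times p}$, and let $D=\partial\theta/\partial y$. Differentiating the interpolation equations gives $\mathbf JD=I$. Hence $p\ge Kn$ and $D^\top D\succeq(\mathbf J\mathbf J^\top)^{-1}$. The eigenvalues of $\mathbf J\mathbf J^\top$ are $n\lambda_j(H)$. Ky Fan's inequality gives
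$$\operatorname{tr}(D^\top CD)\ge\mu\sum_{j\le j_0}\frac1{n\lambda_j(H)},$$
and (2) applies again. ∎

*Corollary 4.* We have
$$\Lambda_i=\sum_{k<k'}\pi_{ik}\pi_{ik'}(e_k-e_{k'})(e_k-e_{k'})^\top .$$
The term of the two most likely classes has rank one. The other terms have total trace at most $2q_i$. Split $H=H'+H''$ accordingly.

Theorem 1 applies to $H'$, with $N=n$ and a value of $\beta$ that is no larger. Also $\operatorname{tr}H''\le2\kappa_d\beta$, so only $o(p)$ eigenvalues of $H''$ exceed $\varepsilon\beta/n$. Weyl's inequality gives the claim, after halving $c$ and rescaling $\varepsilon$. ∎

### A.5 Proof of Theorem 3

Use the construction for (W) with
$$V^l=W^l,\qquad u_i^l=b^l,\qquad w_i^l=\xi_i^l=0,\qquad \tau=\log^{-3}d,$$
and normalize by $\sqrt d$ instead of $J_*$. All samples now share one map $Z$. We have $\rho=O(\log^{-2}d)$ and $\log|\mathcal A|=O(p\log d)$, so (10) holds.

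Since $\theta$ is diffuse, $\|Z(x)-\Pi J(x)^\top/\sqrt d\|_F^2$ is $o(1)$ both on average over the training inputs and in expectation. Inputs with $|x|>2\sqrt d$ contribute negligibly, by (3). The matrix of means has rank at most $K$.

(a) The argument for (13) shows that the statistic on the training inputs is within $o(1)$ of the expected statistic of the family $(ZL_i')_i$. The population approximation shows the same for its expectation over fresh inputs.

For the remaining parts put $t=\lambda n/d$. It is bounded above and away from zero.

(b) Fix a large $b$. Let $\mathcal V$ be the spectral subspace $\{n\mathbb EZZ^\top\le b\}$ inside the range of $\Pi$. Its codimension is $O(p/b)+o(p)$. The formula
$$w^\top(H+\lambda)^{-1}w=\sup_u\big[2u^\top w-u^\top(H+\lambda)u\big]$$
shows that compressing both $C$ and $H$ to $\mathcal V$ can only decrease $\operatorname{tr}[C(H+\lambda)^{-1}]$. By interlacing, it changes $r_\lambda$ by $O(p/b)+o(p)$.

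On $\mathcal V$, the matrix $nC/d$ is within $o(p)$ in nuclear norm of $S_b=n\mathbb EZZ^\top|_{\mathcal V}$, and $\|S_b\|\le b$. Let $Y$ be the compressed and centered family. The statistic $\frac1p\operatorname{tr}[S_b(YY^\top+t)^{-1}]$ is $O_b(p^{-1/2})$-Lipschitz and stable under $\approx$, so the union bound applies to it. Since $S_b\succeq n\mathbb EY_1Y_1^\top$,
$$\frac1n\operatorname{tr}[C(H+\lambda)^{-1}]\ge\operatorname{tr}\mathcal C_1(\bar G)-o(1),\qquad z=-t .$$

Let $U=U_1(-t)$. Its eigenvalues are bounded away from zero, because $V_1=(I+A_1)^{-1}$ with $0\preceq A_1\preceq O(1/t)I$. By (4) and the arithmetic–harmonic mean inequality,
$$\operatorname{tr}\mathcal C_1(\bar G)=\operatorname{tr}U^{-1}-K+o(1)\ge\frac{K^2}{\operatorname{tr}U}-K+o(1).$$
On the other hand,
$$\mathbb E\operatorname{tr}[M(M+t)^{-1}]=n(K-\operatorname{tr}U).\tag{14}$$
So $n\operatorname{tr}U=Kn-r_\lambda+O(p/b)+o(p)$. Let $d\to\infty$ and then $b\to\infty$.

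(c) Use the centered family without compression, and let $S=\mathbb EM$. Now $U$ is a scalar and $\Sigma(-t)=US$. By (4), $\|\bar G-(US+t)^{-1}\|_1=o(p)$. With (14), this gives
$$U+\frac1n\operatorname{tr}[US(US+t)^{-1}]=1+o(1),\qquad r_\lambda=n(1-U)+o(p).$$
The matrices $S$ and $nC/d$ differ by a matrix of rank $o(p)$ plus one of nuclear norm $o(p)$. So the first equation remains true with $(C,\lambda)$ in place of $(S,t)$.

Its left side has derivative at least one in $U$, and equals one at $U=\lambda/\gamma$. Hence $U=\lambda/\gamma+o(1)$, and
$$r_\lambda=n(1-\lambda/\gamma)+o(p)=\operatorname{tr}[C(C+\gamma)^{-1}]+o(p).\qquad∎$$
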